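# On the Worst Case of the Plug-in Bandwidth Selectors in Kernel Density Estimation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Park (1989) introduced plug-in bandwidth selectors whose pilot bandwidth is proportional to $h^p$, and left open which $p$ protects best against a wrong reference density. We answer this question for the worst-case ratio of the MISE at the selected bandwidth to the minimum MISE, using a smooth, rapidly decreasing, nonnegative kernel. Over densities with a common bound and a common compact support, we find the exact order of this ratio for the smallest solution of the plug-in equation when $0<p<15/13$. It is $n^{12/25}$ for the Park–Marron choice $p=10/13$. For the smallest solution the unique best real exponent is $p=(43+\sqrt{4969})/104=1.091\ldots$, with order $n^{0.169\ldots}$. No $p$ and no choice of solution does better than $n^{1/25}$. Over all square integrable densities, only $p=1$ has a better worst-case order than the zero estimator.

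## 1. Introduction

A plug-in selector estimates $\int(f'')^2$ with a pilot bandwidth $a$ and substitutes the estimate in the formula for the asymptotically optimal bandwidth $h$. Park and Marron (1990) made $a$ proportional to $h^{10/13}$, with a constant computed from a reference density, and solved the resulting equation for $h$. Park (1989) weakened the smoothness needed for their rate $n^{-4/13}$ and observed that any power $h^p$ gives the same rate. He asked which $p$ is least sensitive to the reference density. He argued that it should be positive, and left its value open.

Later work concentrated on smooth densities. Sheather and Jones (1991) and Jones, Marron and Park (1991) obtained faster rates, and Hall and Marron (1991) and Fan and Marron (1992) gave lower bounds for all selectors.

The work closest to ours concerns densities unlike the reference. Van Es and Hoogstrate (1997) studied plug-in selectors at non-smooth densities. Loader (1999) showed that they can smooth away fine structure that the pilot misses, and this mechanism underlies our first example. Devroye (1997) advocated, for $L_1$ error, judging a selector by its worst ratio to the best bandwidth. Guarantees without smoothness assumptions exist for other methods; see Stone (1984) and Goldenshluger and Lepski (2011). To our knowledge, the worst-case order has not been determined for any selector in Park's class.

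In section 3 we determine it, and thereby find the best $p$. The answer also depends on which solution of the equation is used, a matter that the limit theory at a smooth density does not reveal. Section 4 treats other pilot rates, unrestricted densities, and pilots that are not powers of $h$. Proofs are in section 5.

## 2. Plug-in Selectors and Their Loss

Let $X_1,\dots,X_n$ be a sample from $f$, and let $\hat f_h(x)=n^{-1}\sum_iK_h(x-X_i)$ with $K_h=K(\cdot/h)/h$. Write $R(v)=\int v^2$ and $\phi=K''*K''$. The estimator of $R(f'')$ is

$$\hat R(a)=R(\hat f_a'')-\frac{R(K'')}{na^5}=\frac1{n^2a^5}\sum_{i\ne j}\phi\Big(\frac{X_i-X_j}{a}\Big).$$

For a kernel of unit variance, the plug-in equation is

$$\hat R(a(h))=\frac{R(K)}{nh^5},\qquad a(h)=C_p\,\hat\lambda^{1-p}\,n^{-\alpha}(n^{1/5}h)^p. \tag{2.1}$$

Here $\hat\lambda$ estimates the scale of $f$, and the constant $C_p>0$ comes from the reference density. Our results hold for any value of $C_p$.

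Park's class has $\alpha=2/13$. His pilot is written with $h^pn^{-q}$, so that $q=\alpha-p/5$. (The signs of $q$ and of the diagonal term are reversed in his printed formulas; we use those that his limit theorem requires.) We denote the **smallest** solution of (2.1) by $\hat h_p$. Botev, Grotowski and Kroese (2010) similarly approach their fixed-point equation from zero.

With $\mathrm{MISE}(h)=E\int(\hat f_h-f)^2$, define the loss

$$L(h,f)=\mathrm{MISE}(h)\big/\inf_{h'>0}\mathrm{MISE}(h').$$

This nonrandom function of $h$ is evaluated at the selected bandwidth. We put $L=\infty$ if there is no solution.

Over a class of densities, the worst case of a selector $\hat h$ is

* *at most* $\ell_n$ if $\sup_fP_f\{L(\hat h,f)>C\ell_n\}\to0$ for some $C$;
* *at least* $\ell_n$ if $\liminf_n\sup_fP_f\{L(\hat h,f)\ge c\ell_n\}>0$ for some $c>0$;
* *of exact order* $\ell_n$ if both hold.

Fix $B\ge1$, and let $\mathcal F$ be the class of densities that vanish outside $[-1,1]$ and are bounded by $B$.

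## 3. The Theorems

The following conditions are in force for all the new results.

(A1) $K$ is a symmetric probability density of unit variance. It is infinitely differentiable, and it and its derivatives decrease faster than every power.

(A2) $\hat\lambda$ is the sample standard deviation or the sample interquartile range.

Condition (A1) allows the normal kernel, but asks for more derivatives than Park does. In this section $\alpha=2/13$. We begin with the known result.

**Theorem 3.1 (Park (1989), Theorem 4.1).** Let $K$ and $f$ have compact support, let $f$ have Hölder smoothness $2+\nu$, and let $\hat\lambda$ be $\sqrt n$-consistent. The solution of order $n^{-1/5}$ has error, relative to the minimizer of MISE, of order $O_P(n^{-4\nu/13})$ when $0<\nu<1$. When $\nu>1$, this relative error times $n^{4/13}$ is asymptotically normal.

The limit law has mean square $C(f,K)\{Q_p^4+\frac49Q_p^{-9}\}$. For $f$ of unit scale, $Q_p^{13}$ is proportional to $R(f''')^2/\{R(f)R(f'')^{13p/5}\}$, and $Q_p=1$ at the reference density. A perturbation that is small in $C^2$ can make $R(f''')$ arbitrarily large. Hence $Q_p$ is unbounded for every $p$, and its worst case cannot single out an exponent. The worst case of $L$ does.

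Let $p^*=(43+\sqrt{4969})/104$, the positive root of $52p^2-43p-15$, and define

$$\gamma(p)=\begin{cases}16/25, & 0<p\le 15/52,\\[2pt] \dfrac45-\dfrac{8}{13(5-4p)}, & 15/52\le p\le1,\\[8pt] \dfrac{12}{65p}, & 1\le p\le p^*,\\[8pt] \dfrac{8}{13(5-4p)}-\dfrac45, & p^*\le p<15/13.\end{cases}$$

**Theorem 3.2.** Over $\mathcal F$, the worst case of $\hat h_p$ is

(a) of exact order $n^{\gamma(p)}$ when $0<p<15/13$;

(b) at least $n^{1/3}$ when $p\le0$ or $p\ge15/13$.

Consequently $p^*$ is the unique best real exponent, and $\gamma(p^*)=0.169\ldots$.

For comparison, $\gamma(10/13)=12/25$ and $\gamma(1)=12/65=0.184\ldots$. Two kinds of failure balance at $p^*$. When the pilot is larger than $h$, it can miss a ripple in $f$ that ought to be resolved. When $p>1$, the pilot can fall below $h$ and react to a ripple that is too fine to be worth resolving.

The next theorem shows that taking the smallest solution costs nothing in Theorem 3.1, and that the failure also occurs at a single density.

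**Theorem 3.3.** Let $0<p<15/13$.

(a) If $f\in\mathcal F$ and $R(f'')<\infty$, then with probability tending to one $\hat h_p$ is the only solution with $a(h)\le1$, and it is of order $n^{-1/5}$.

(b) There is a continuous $f\in\mathcal F$ such that $P_f\{L(\hat h_p,f)\ge n^{\gamma(p)}/\log n\}\to1$ along a subsequence.

One might hope to do better with another solution.

**Theorem 3.4.** In each case below there are $c>0$ and $f_n\in\mathcal F$ for which the assertion holds with $P_{f_n}$-probability tending to one.

(a) If $0<p\le p^*$, every solution has loss at least $cn^{\gamma(p)}$.

(b) If $p>0$, the largest solution has loss at least $cn^{16/25}$. So does the solution closest to $\hat\lambda n^{-1/5}$ on the logarithmic scale.

(c) For any real $p$, every solution has loss at least $cn^{1/25}$.

Parts (a) and (c) apply even to an oracle that knows $f$ and chooses among the solutions. We do not claim that the exponent $1/25$, or the exponent $1/3$ in Theorem 3.2(b), is sharp. The order $n^{16/25}$ is the exact worst case of the rule of thumb $\hat\lambda n^{-1/5}$. By (b), solving the equation gains nothing in the worst case if the largest solution is taken.

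## 4. Wider Classes of Plug-in Selectors

Remark 4.2 of Park (1989) proposes letting $q$, and hence $\alpha$, vary freely. For smooth $f$ and $a\asymp n^{-\alpha}$, the bias of $\hat R(a)$ has order $n^{-2\alpha}$ and its standard deviation has order $n^{9\alpha/2-1}+n^{-1/2}$ (Hall and Marron (1987)). The error is therefore below the cross-validation rate $n^{-1/10}$ when $1/20<\alpha<1/5$. We assume from now on that $\alpha$ lies in this range.

**Theorem 4.1.** Let $0<p<5(2-\alpha)/8$ and $\tau=5\alpha/(5-4p)$. Over $\mathcal F$, the worst case of $\hat h_p$ is of exact order $n^{\gamma(p,\alpha)}$, where

$$\gamma(p,\alpha)=\begin{cases}\frac45\{1-\max(\tau,\frac15)\}, & p\le1,\\[3pt] \frac45\max\{(1-5\alpha)/p,\ \tau-1\}, & p\ge1.\end{cases}$$

This exponent is always positive, and $\gamma(p,2/13)=\gamma(p)$.

**Remark 4.1.** The Sheather–Jones equation with the normal kernel has $p=5/7$ and $\alpha=1/7$. It keeps the diagonal terms and estimates the constant in the pilot. The lower bound survives both changes: whichever solution is used, the worst case over $\mathcal F$ is at least $n^{8/15}$.

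On $\mathcal F$ the estimated scale stays bounded away from zero and infinity. Without that protection only one exponent remains useful.

**Theorem 4.2.** Over all square integrable densities,

(a) the worst case of $\hat h_1$ is of exact order $n^{4/5-4\alpha}$, which is $n^{12/65}$ for $\alpha=2/13$;

(b) if $p\ne1$, the worst case of any choice of solution is at least $n^{4/5}$.

The estimator $\hat f\equiv0$ has loss at most $Cn^{4/5}$ at every square integrable density.

Finally, replace $a(h)$ in (2.1) by a *link* $A_n(h)$, meaning a possibly random increasing bijection of $(0,\infty)$. The polynomial loss can then be removed, but a bounded loss remains out of reach.

**Theorem 4.3.** (a) For any $\omega_n\to\infty$ there is a link whose smallest solution has worst case at most $\omega_n$ over $\mathcal F$. At each $f\in\mathcal F$ with $R(f'')<\infty$, this solution equals the Park–Marron selector $\hat h_{10/13}$ with probability tending to one.

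(b) Suppose that for every $x>0$, $n^{1/5}A_n(xn^{-1/5})\to\infty$ in probability, uniformly over $\mathcal F$. Then for every $M$ there are $f_n\in\mathcal F$ such that, with probability tending to one, every solution has loss greater than $M$.

The hypothesis in (b) says that the pilot is of larger order than a bandwidth of the usual size. It holds for (2.1) whenever $p>0$.

## 5. Proofs

The positive constants $c,C$ may change from line to line. They do not depend on $n$, or on $f$ within the class considered. A tilde denotes the Fourier transform. On $t>0$ put $d\mu=\pi^{-1}|\tilde f(t)|^2dt$, a measure of total mass $R(f)$, and define

$$r(a)=\int t^4\tilde K(at)^2d\mu,\qquad S(b)=\int_0^{1/b}t^4d\mu,$$

$$D(h)=\int\min(1,ht)^4d\mu,\qquad N(h)=\frac1{nh}+D(h).$$

Then $E\hat R(a)=(1-n^{-1})r(a)$. Since $\tilde K\ge1/2$ on $[0,1]$ and $u^4\tilde K(u)^2\le C\min(1,u^4)$,

$$S(a)/4\le r(a)\le Ca^{-4}D(a). \tag{5.1}$$

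For $f\in\mathcal F$ we have $|\tilde f|\ge\cos1$ on $[0,1]$. Hence

$$r(a)\ge c\quad(a\le1),\qquad N(h)\ge cn^{-4/5}\quad(h>0). \tag{5.2}$$

The first lemma bounds the loss without any smoothness assumption.

**Lemma 5.1.** For every square integrable density, $\mathrm{MISE}(h)\asymp N(h)$, with constants depending only on $K$. If $r(a_1)\ge c_1/(nh_1^5)$, then

$$L(h_1,f)\le C\{1+(h_1/a_1)^4+G^{4/5}\},\qquad G=\sup_{b\le h_1}nb^5S(b),$$

where $C$ depends only on $K$ and $c_1$.

**Proof.** By Parseval's identity,

$$\mathrm{MISE}(h)=\frac1\pi\int_0^\infty\big[\{1-\tilde K(ht)\}^2|\tilde f|^2+n^{-1}\tilde K(ht)^2(1-|\tilde f|^2)\big]dt.$$

Since $1-\tilde K(u)\asymp\min(1,u^2)$, the first term integrates to a quantity of order $D(h)$. The second contributes at most $R(K)/(nh)$. The whole integrand is at least $n^{-1}\min\{(1-\tilde K(ht))^2,\tilde K(ht)^2\}$, so $\mathrm{MISE}(h)\ge c/(nh)$. This proves the first assertion.

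Let $h\le h_1$ and $b_j=2^{-j}h_1$. Split the range $t\le1/h$ at the points $1/b_j$. Then

$$D(h_1)\le D(h)+16\sum_{j\ge0}\min\Big\{\frac G{nb_j},\,b_j^4S(h)\Big\}\le D(h)+C(G/n)^{4/5}S(h)^{1/5}.$$

Also $n^{-4/5}S(h)^{1/5}=(nh)^{-4/5}\{h^4S(h)\}^{1/5}\le N(h)$. Therefore

$$N(h_1)\le C(1+G^{4/5})N(h)\qquad(h\le h_1). \tag{5.3}$$

Now let $h>h_1$. By (5.1),

$$D(h_1)\ge\min(1,h_1/a_1)^4D(a_1)\ge\frac{c\min(1,a_1/h_1)^4}{nh_1}.$$

Since $D(h_1)\le N(h)$, it follows that $N(h_1)\le C\{1+(h_1/a_1)^4\}N(h)$. ∎

A *block* is an interval $I=[2^{-j-1},2^{-j}]$ with $j\ge0$. Put

$$r_I=\max_Ir,\qquad e(a)=(\log n)^4n^{-1}a^{-9/2}.$$

**Lemma 5.2.** Fix $0<\eta<1$. With probability tending to one, uniformly over $\mathcal F$,

(a) $|\hat R(a)-r(a)|\le r_I/\log n+e(a)$ for every block $I\subset[n^{-4},1]$ and every $a\in I$;

(b) $|\hat R(a)|\le a$ for all $a\le n^{-2-\eta}$.

**Proof.** Write $U_\chi(a)=n^{-2}\sum_{i\ne j}\chi((X_i-X_j)/a)$ and $\psi(x)=-x\phi'(x)$. Then $U_\phi=a^5\hat R$ and $aU_\phi'=U_\psi$. The transforms are

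$$\tilde\phi(u)=u^4\tilde K^2,\qquad\tilde\psi(u)=u^2\tilde K\,(5u^2\tilde K+2u^3\tilde K').$$

Thus $\tilde\chi^2\le C\tilde\phi$ for $\chi=\phi$ and $\chi=\psi$. The variance formula for U-statistics, the bound $f\le B$ and Parseval's identity give

$$\operatorname{Var}U_\chi(a)\le C\Big\{\frac{a^2}n\int\tilde\chi(at)^2d\mu+\frac a{n^2}\Big\}\le C\Big\{\frac{a^6r(a)}n+\frac a{n^2}\Big\}. \tag{5.4}$$

Every continuously differentiable function $Z$ satisfies

$$\sup_IZ^2\le C\int_I\{Z^2+(aZ')^2\}\,da/a. \tag{5.5}$$

Apply this to $U_\phi-EU_\phi$ on $I=[b,2b]$. We obtain

$$E\sup_I|\hat R-E\hat R|^2\le C\{r_I/(nb^4)+1/(n^2b^9)\}.$$

There are $O(\log n)$ blocks in $[n^{-4},1]$. By Chebyshev's inequality, outside an event of probability $O(1/\log n)$, the supremum on each block is at most $(\log n)\{r_I^{1/2}(nb^4)^{-1/2}+n^{-1}b^{-9/2}\}$. The first term is at most $r_I/(2\log n)+(\log n)^3/(2nb^4)$. Since $|E\hat R-r|=r/n$, part (a) follows.

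Except with probability $Bn^{-\eta/2}$, all distances $|X_i-X_j|$ exceed $n^{-2-\eta/2}$. For $a\le n^{-2-\eta}$ we then have $|X_i-X_j|/a\ge a^{-\eta/(4+2\eta)}$. The rapid decrease of $\phi$ gives (b). ∎

For the examples, fix an even $C^\infty$ density $g\le2/3$ that vanishes outside $[-1,1]$. Consider

$$f(x)=f_0(x)+\theta g(x)\sin Tx,\qquad\rho=\theta^2T^4,\qquad0<\theta\le1/2. \tag{5.6}$$

Except in the proof of Theorem 3.3(b) we take $f_0=g$, and then $f\in\mathcal F$.

**Lemma 5.3.** Let $f_0\in\mathcal F$ be infinitely differentiable, and let $m>0$. Suppose that $f\in\mathcal F$, that $\rho\ge1$, and that $T$ is sufficiently large. With constants not depending on $\theta$ or $T$,

$$r(a)\le C+C\rho(1+aT)^{-m}\ \text{ for all }a,\qquad r(a)\ge c\rho\ \text{ for }a\le1/(2T), \tag{5.7}$$

$$L(h,f)\ge c\,(n\theta^2/T)^{4/5}\min(1,hT)^4, \tag{5.8}$$

$$L(h,f)\ge c\max\{(nh)^{-1},\ (n\rho)^{-1/5}h^{-1}\}. \tag{5.9}$$

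**Proof.** We have $|\tilde f(t)-\tilde f_0(t)|=\frac\theta2|\tilde g(t-T)-\tilde g(t+T)|$. Both $\tilde g$ and $\tilde f_0$ decrease rapidly, and $\theta\ge T^{-2}$. Hence $\mu[T/2,2T]\asymp\theta^2$, while the integral of $t^4d\mu$ outside this interval is bounded. The rapid decrease of $\tilde K$ and (5.1) give (5.7).

It also follows that $c\theta^2\min(1,hT)^4\le D(h)\le C\rho h^4$. So $\inf N\le C\rho^{1/5}n^{-4/5}$, and trivially $\inf N\le1+B$. Dividing the lower bound for $D(h)$, and the term $1/(nh)$, by these bounds gives (5.8) and (5.9). ∎

**Preliminaries on the equation.** Uniformly over $\mathcal F$, $\hat\lambda$ lies between two positive constants with probability tending to one. We work on this event and on the event of Lemma 5.2, with $n$ large.

For a link with inverse $H$, the equation reads

$$\hat R(a)=w(a),\qquad w(a)=R(K)/\{nH(a)^5\}.$$

For (2.1) with $p>0$, put $a_0=n^{-\alpha}$. Then $w$ is decreasing, $w(a/2)\le Cw(a)$, and

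$$w(a)\asymp(a_0/a)^{5/p};\qquad\text{if }p<5/4,\text{ equivalently }\ a^4w(a)\asymp(an^\tau)^{4-5/p}. \tag{5.10}$$

By Lemma 5.2(b), $\hat R<w$ on $(0,n^{-2-\eta}]$.

Consider a family of blocks in $[n^{-4},1]$ on which $e=o(1+w)$ uniformly. By (5.2) and Lemma 5.2(a), $|\hat R-r|=o(r_I+w)$ on these blocks. This has two consequences, the second obtained by evaluating at a maximizer of $r$ on $I$.

(R1) If $\hat R(a)\ge w(a)$ at some $a\in I$, then $r_I\ge w(a)/2$.

(R2) If $\hat R\le w$ throughout $I$, then $r_I\le2\max_Iw$.

If $0<p<5(2-\alpha)/8$ and $\eta$ is small, then (R1) and (R2) hold on all blocks in $[n^{-2-\eta}/4,1]$. Indeed, $e\to0$ uniformly on $a\ge a_0$. Below $a_0$, the ratio $e/w$ is comparable to a multiple of a power of $a$, so only the endpoints need checking. At $a=n^{-2}$ its order is $(\log n)^4n^{8-5(2-\alpha)/p}$. The exponent is negative, and it stays negative at $a=n^{-2-\eta}/4$ for small $\eta$.

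**Proof of Theorems 4.1, 3.2(a) and 3.4(a).** The restriction on $p$ implies $p<5/4$ and $\tau<2$.

*Upper bound.* For a large constant $M$, apply (R2) and (5.2) to a block in $[Ma_0/4,Ma_0]$. They show that $\hat R>w$ somewhere on it. Thus the smallest solution $\hat h$ exists, its pilot $\hat a$ lies in $(n^{-2-\eta},Ma_0]$, and $\hat h\le Cn^{-1/5}$.

We have $\hat R\le w$ on $(0,\hat a]$. For $n^{-2-\eta}\le b\le\hat a$, apply (R2) to a block in $[b/4,b]$. Since $S$ is nonincreasing, (5.1) gives $S(b)\le Cw(b)$. For $\hat a<b\le\hat h$ it follows that

$$nb^5S(b)\le Cn\hat h^5w(\hat a)\le C.$$

For every $b$ we also have $nb^5S(b)\le Bnb$, which covers $b<n^{-2-\eta}$.

By (R1), some $a_1$ in the block of $\hat a$ has $r(a_1)\ge R(K)/(2n\hat h^5)$. Lemma 5.1 now yields

$$L(\hat h,f)\le C\Big[1+(\hat h/\hat a)^4+\sup_{b\le Cn^{-1/5}}\min\{nb,\ nb^5w(b)\}^{4/5}\Big]. \tag{5.11}$$

Note that $(\hat h/\hat a)^5=R(K)/\{n\hat a^5w(\hat a)\}$.

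Suppose $p\le1$. Then $b^5w(b)$ is nonincreasing, and it is comparable to $b$ at $b=n^{-\tau}$. So the minimum in (5.11) is at most $Cn^{1-\max(\tau,1/5)}$. Moreover $n\hat a^5w(\hat a)\ge cna_0^5\ge c$, so $\hat h/\hat a$ is bounded.

Suppose $p>1$. Then $b^5w(b)$ is increasing, and the minimum is at most $Cw(n^{-1/5})\le Cn^{(1-5\alpha)/p}$. By (R1) and (5.1), $\hat a^4w(\hat a)\le C$. By (5.10) this forces $\hat a\ge cn^{-\tau}$, and so $n\hat a^5w(\hat a)\ge cn^{1-\tau}$. Hence $(\hat h/\hat a)^4\le Cn^{4(\tau-1)/5}$.

In both cases (5.11) gives the asserted bound.

*First example: a ripple hidden from the pilot.* In (5.6) take $T=n^{\max(\tau,1/5)}$ if $p\le1$, and $T=n^{1/5}$ if $p>1$. For a small constant $\varepsilon$, let

$$\rho=\varepsilon\min\{T^4,\ (Ta_0)^{5/p}\}.$$

If $p\le1$, then $\theta^2=\varepsilon$. If $p>1$, then $\tau>1/5$ and $\rho=\varepsilon n^{(1-5\alpha)/p}$.

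By (5.7) with $m=5/p$, we have $r_I\le C+C\varepsilon w(a)$ for $a\in I$. For small $\varepsilon$, (R1) forces $w(a)\le C$ at every solution with $a\le1$. The same inequality holds trivially for $a>1$. Thus every solution has $h\ge cn^{-1/5}\ge c/T$.

By (5.8), its loss is at least $c(n\theta^2/T)^{4/5}$. This is of order $n^{\gamma(p,\alpha)}$ when $p\le1$, and of order $n^{4(1-5\alpha)/(5p)}$ when $p>1$. In particular, Theorem 3.4(a) follows.

*Second example: a ripple too fine to resolve.* It remains to treat $1<\tau<2$. Fix $\theta$, and take $T=\varepsilon n^\tau$. On a block in $[1/(8T),1/(2T)]$, (5.7) and (5.10) give

$$r_I\ge c\theta^2T^4,\qquad w\le C\varepsilon^{5/p-4}T^4.$$

For small $\varepsilon$, (R2) implies that $\hat a\le1/T$. Therefore $w(\hat a)\ge cn^{4\tau}$, that is, $\hat h\le Cn^{-(1+4\tau)/5}$. By (5.9), $L(\hat h,f)\ge cn^{4(\tau-1)/5}$.

This proves Theorem 4.1, and $\alpha=2/13$ gives Theorem 3.2(a). ∎

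**Proof of Theorems 3.2(b) and 3.4(b), (c).** Here $\alpha=2/13$.

*Step 1.* Take $T=n^{1/5}$ and $\theta=1/2$. By (5.7) with $m$ large, $r(a)\le C$ for $a\ge n^{-1/6}$. By Lemma 5.2, $\hat R(a)\le C$ for $a\ge2n^{-1/6}$; for $a\ge1$ this bound is trivial. By (5.8), every $h\ge cn^{-1/5}$ has loss at least $cn^{16/25}$.

If $p\le0$, a solution $h\le n^{-1/5}$ has $a(h)\ge ca_0$, and hence $nh^5\ge c$. So every solution has loss at least $cn^{16/25}$.

If $p>0$ and $M$ is large, then $\hat R<w$ at $a_0/M$. By (R2), $\hat R>w$ somewhere in $[Ma_0/4,Ma_0]$. There is therefore a solution of order $n^{-1/5}$, which proves Theorem 3.4(b).

*Step 2.* Let $p>0$ and $x=24/(13p)$, so that $H(n^{-2})\asymp n^{-1/5-x}$. By Lemma 5.2(b), every solution has $h\ge cn^{-1/5-x-\eta/p}$. Take $T=n^{1/5+x+\eta/p}$ and $\theta=1/2$. By (5.8), every solution satisfies

$$L(h,f)\ge c\,n^{16/25-4x/5-4\eta/(5p)}. \tag{5.12}$$

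*Step 3.* Let $p\ge15/13$, $f=g$ and $a=\varepsilon n^{-2}$. For $i<j$, let $E_{ij}$ be the event that both of the following hold:

* $\phi((X_i-X_j)/a)\ge3\phi(0)/4$;
* the absolute values of the corresponding terms for all other unordered pairs sum to at most $\phi(0)/4$.

These events are disjoint. The first condition has probability at least $ca$. Given $X_i$ and $X_j$, the sum in the second has mean at most $Cn^2a=C\varepsilon$. By Markov's inequality, $P(\bigcup E_{ij})\ge c\varepsilon$ for small $\varepsilon$.

On this union $\hat R(a)\ge\phi(0)\varepsilon^{-5}n^8$, whereas $w(a)\le C\varepsilon^{-5/p}n^{5x}$ and $5x\le8$. So $\hat R(a)>w(a)$ for small $\varepsilon$. With probability bounded away from zero, $\hat h_p\le Cn^{-1/5-x}$, and the loss is then at least $cn^x$.

Since $\max(x,\,16/25-4x/5)\ge16/45>1/3$, Steps 1–3 prove Theorem 3.2(b).

*Step 4.* Theorem 3.4(c) follows from Step 1 when $p\le0$. It follows from (5.12) when $p>2.47$, because then $16/25-4x/5>1/25$.

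For $0<p\le2.47$, take $T=n^{1/5}$ and $\rho=n^{1/20}$. At $h=n^{-1/4}$, the ratio $e/w$ has order

$$(\log n)^4n^{9p/40-4/13-1/4}\to0.$$

By the endpoint argument above, (R1) applies to all pilots $a(h)\le1$ with $h\ge n^{-1/4}$. By (5.7) with $m=5/p$,

$$r_I\le C+Cn^{1/20-3/(13p)}w(a)=C+o(w(a)).$$

Thus every solution has either $h<n^{-1/4}$ or $h\ge cn^{-1/5}$. In the first case (5.9), and in the second (5.8), gives a loss of at least $cn^{1/25}$. ∎

**Proof of Theorem 3.3.** (a) Here $r\le R(f'')$. By (R1), every solution has $a\ge a_0/M$ for some constant $M$. By Lemma 5.2 and (5.2), $\hat R\ge c$ on $[a_0/M,1]$. Enlarging $M$, all solutions with $a\le1$ lie in $J=[a_0/M,Ma_0]$. We have already shown that there is at least one.

The mean of $a\hat R'(a)=a^{-5}(U_\psi-5U_\phi)$ is $(1-n^{-1})ar'(a)$. It tends to zero uniformly on $J$ by dominated convergence.

Each of $\chi=\phi,\ \psi,\ -x\psi'$ satisfies $|\tilde\chi(u)|\le Cu^2$. The first inequality in (5.4) therefore gives

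$$\operatorname{Var}(a^{-5}U_\chi)\le C\{n^{-1}a^{-4}+n^{-2}a^{-9}\}\to0\quad\text{on }J.$$

By (5.5), $\sup_J|a\hat R'|\to0$ in probability. Consequently $a\{\log(\hat R/w)\}'=5/p+o_P(1)$ uniformly on $J$, and the solution is unique.

(b) The two examples above work for any smooth $f_0$ and arbitrarily small $\theta$, with changed constants. Put $n_0=1$ and $f_0=g$. Choose inductively $n_k>n_{k-1}$ and

$$f_k=f_{k-1}+\theta_kg\sin T_kx,\qquad\theta_k\le2^{-k-1}n_{k-1}^{-2},$$

so that, under $f_k$ and at sample size $n_k$, the loss exceeds $n_k^{\gamma(p)}/\sqrt{\log n_k}$ with probability at least $1-1/k$. The uniform limit $f$ is continuous, belongs to $\mathcal F$, and satisfies $\|f-f_k\|_\infty\le n_k^{-2}$.

The laws of the two samples of size $n_k$ differ by $O(1/n_k)$ in total variation. The two functions $D^{1/2}$ differ by at most $\|f-f_k\|_2$. By (5.2), $L(h,f)\asymp L(h,f_k)$ uniformly in $h$ and $k$. The assertion follows. ∎

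**Proof of Theorem 4.2.** (a) The lower bound is in Theorem 4.1. For $p=1$, the product $v=a^5w(a)=R(K)C_1^5n^{-5\alpha}$ is nonrandom and does not depend on $a$.

Define a Hilbert seminorm on signed measures by

$$\|\sigma\|_a^2=\iint\phi((x-y)/a)\,d\sigma(x)\,d\sigma(y).$$

If $P$ is the true law and $P_n$ the empirical law, then

$$\|P\|_a^2=a^5r(a),\qquad\|P_n\|_a^2=a^5\hat R(a)+\phi(0)/n.$$

We need a bound on $\|P_n-P\|_a$ that is uniform in $a$. Such bounds are known for kernel embeddings (Sriperumbudur (2016)), and the following short argument suffices here. Symmetrization with independent signs $\epsilon_i$ gives

$$E\sup_a\|P_n-P\|_a^2\le4n^{-2}E\sup_a\sum_{i,j}\epsilon_i\epsilon_j\phi((X_i-X_j)/a).$$

Since $\phi(z/a)=-\int_0^\infty1(|z|\le as)\phi'(s)\,ds$, the last supremum is at most $C(n+2M_n)$. Here $M_n$ is the largest absolute partial sum of the variables $\epsilon_i\epsilon_j$, $i<j$, arranged by increasing $|X_i-X_j|$.

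Given the sample, these variables are orthonormal. The Rademacher–Menshov inequality bounds the mean square of the largest partial sum of $k$ orthonormal variables by $k\log_2^2(4k)$. Hence, uniformly over all densities,

$$E\sup_a\|P_n-P\|_a^2\le Cn^{-1}\log n=o(v).$$

As $a$ increases from $0$ to $\infty$, $a^5\hat R(a)$ passes from $0$ to $(1-n^{-1})\phi(0)>v$. So the smallest solution exists. By the triangle inequality, with probability tending uniformly to one,

$$a^5r(a)\le2v\quad(a\le\hat a),\qquad\hat a^5r(\hat a)\ge v/2.$$

Also $\hat a\ge\hat h$ for large $n$. Lemma 5.1 applies with $a_1=\hat a$ and $G\le8nv$, and gives $L\le C(nv)^{4/5}\le Cn^{4/5-4\alpha}$.

(b) Take $f=\{g+g(\cdot-\Lambda)\}/2$, so that $|\tilde f(t)|^2=\tilde g(t)^2\cos^2(\Lambda t/2)$. Uniformly for large $\Lambda$, we have $\inf N\le Cn^{-4/5}$ and $D(1)\ge c$. Thus every $h\notin[1/n,1]$ has loss at least $cn^{4/5}$.

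Write $X_i=Y_i+\Lambda Z_i$, where $Y_i$ has density $g$ and $Z_i$ is a fair Bernoulli variable. With probability tending to one, each cluster holds more than $n/3$ points. On this event, fix $n$ and let $\Lambda\to\infty$. Then $\hat\lambda\to\infty$.

Uniformly on $[1/n,1]$, the pilot $a(h)$ tends to infinity if $p<1$ and to zero if $p>1$. In either case $\hat R(a(h))\to0$ uniformly; in the second case this is because the smallest spacing stays positive. So, for $\Lambda=\Lambda_n$ large enough, there is no solution in $[1/n,1]$ with probability tending to one. This proves (b).

Finally, $|\tilde f|\le1$ gives $G\le n$. Letting $h_1\to\infty$ in (5.3) yields $R(f)\le Cn^{4/5}\inf N$, which is the assertion about the zero estimator. ∎

**Proof of Theorem 4.3.** (a) We may assume that $\omega_n\le\log n$. Let $a(h)$ be the Park–Marron link, and put $h_1=n^{-1/5}\omega_n^{-1/4}$. Define $A_n(h)=h$ for $h\le h_1$ and $A_n(h)=a(h)$ for $h\ge2h_1$, interpolating linearly between. On our event $a(2h_1)>2h_1$, so this is a link. If that inequality fails, put $A_n=a$.

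The function $w$ still satisfies $w(a/2)\le Cw(a)$, and it is unchanged for $a\ge ca_0$. For $a\le h_1$ we have $e/w\le C(\log n)^4a^{1/2}\to0$. For $a\ge h_1$ we have $e\to0$. The derivation of (5.11) therefore applies.

Now $\hat a\ge\hat h$. For $b\le Cn^{-1/5}$ we have $H(b)\ge\min(b,h_1)$, so

$$nb^5w(b)=R(K)\{b/H(b)\}^5\le C\omega_n^{5/4}.$$

Hence $L\le C\omega_n$.

If $R(f'')<\infty$, then (R1) shows that, for both links, all solutions have $h\ge cn^{-1/5}>2h_1$. The two equations coincide in that range.

(b) Take $T=n^{1/5}$ and a fixed large $\rho$. With probability tending to one, $A_n(h)\ge\rho n^{-1/5}$ for all $h\ge n^{-1/5}/\rho$. For these pilots, (5.7) with $m=1$ and Lemma 5.2 give $\hat R\le C$, where $C$ does not depend on $\rho$.

Every solution therefore has $h<n^{-1/5}/\rho$ or $h\ge cn^{-1/5}$. By (5.9) and (5.8), its loss is at least $c\rho^{4/5}$, which exceeds $M$ for large $\rho$. ∎

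**Proof of the remaining assertions.** For the rule of thumb, Step 1 above gives the lower bound $n^{16/25}$. Lemma 5.1 with $a_1=1$ and $G\le Cn^{4/5}$ gives the matching upper bound.

For Remark 4.1, use the first example with $p=5/7$ and $\alpha=1/7$, so that $T=n^{1/3}$. A normal pilot kernel is $K*K$ up to rescaling. The diagonal term $\phi(0)/(na^5)$ is $o(1+w(a))$ uniformly in $a$. So (R1) and the exclusion of solutions below $n^{-2-\eta}$ are unaffected.

The estimated constant is a multiple of $\{R(\hat f_{a_2}'')/R(\hat f_{a_3}''')\}^{1/7}$, up to the normalization of the sums, where $a_k\asymp\hat\lambda n^{-1/(2k+3)}$. For nonrandom $a$ of this order and $k=2,3$,

$$\|(K_a*f)^{(k)}-g^{(k)}\|_2\to0,\qquad E\|(\hat f_a-K_a*f)^{(k)}\|_2^2\le C/(na^{2k+1})\to0.$$

The first limit holds because $aT$ grows like a power of $n$. For the normal kernel $R(\hat f_a^{(k)})$ is monotone in $a$, so the random factor $\hat\lambda$ causes no difficulty. The estimated constant thus converges in probability to a positive limit. The argument of the first example now gives a loss of at least $c(n/T)^{4/5}=cn^{8/15}$ for every solution. ∎
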